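\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\renewcommand{\emptyset}{\varnothing}

\title{\LARGE \bf A short proof of the data-rate theorem for reachability entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The data-rate theorem of Tomar and Zamani identifies the reachability entropy of a control system with the infimal data rate needed to reach a target without leaving a safe set. We prove both of its inequalities by one construction. We select one symbol for each pair of a symbol history and a current state. This selection is a coder, and its fibers form a reach-spanning set of the same cost. We make explicit four conventions of the original argument: the system does not block, the reaching time is bounded and symbols are sent until the target is reached (unless a constant input suffices), and rates are averaged over complete transmissions. Examples show that the theorem fails if any of these is dropped.
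\end{abstract}

\section{INTRODUCTION}

When a feedback loop is closed over a digital channel, the controller learns about the state only through finitely many symbols per time step. A data-rate theorem expresses the least rate that a control task requires as an entropy of the system, defined without reference to a coder. The subject is surveyed in~\cite{survey}.

For set invariance, the authors of~\cite{nair} obtained such a theorem with an entropy built from open covers, and the work in~\cite{colonius} developed an entropy that counts control functions. Nondeterministic systems were treated in~\cite{rungger,trz} by means of sequences of cover elements, and studied further in~\cite{zhong}. An entropy for recurrence appears in~\cite{sibai}.

In~\cite{tz}, Tomar and Zamani considered the task of steering every state of a set $Q$ into a target $T$ while staying in $Q$. Their main result~\cite[Thm.~1]{tz} equates the reachability entropy $h(Q,T)$ with the infimal data rate for this task. Their proof, the only one we know of, uses two constructions. One extracts a cover from the state histories of a nearly optimal coder. The other builds a coder from a nearly optimal spanning set. Each is followed by its own comparison of successor sets.

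In this work, we replace them by a single recursion. Coder-controllers and spanning sets have one elementary property in common, and from this property the recursion produces a tree that is a coder-controller and a spanning set at once. The only estimate needed is that deleting words from a set of words does not increase its cost. The proof invokes no result of~\cite{tz} and covers infinite entropy without a separate argument. It also avoids a gap in the first construction of~\cite{tz}, whose input map can be ill defined (Example~\ref{eg:collision}). The state and input sets are arbitrary. The conventions on blocking, reaching time, silence and averaging are listed in Remark~\ref{rem:conv}, and Example~\ref{eg:conv} shows that each is necessary.

The ingredients have precedents. The correspondence between symbols and cover elements comes from~\cite{nair,rungger,trz,tz}. That a coder needs only the current state and the past symbols is a classical principle in the causal coding of Markov sources~\cite{wits,wv}. Fixing one good move per position is the usual way to obtain memoryless strategies in games~\cite{games}. For invariance, certain covers are reduced to partitions in~\cite[Cor.~3.4]{zhong}. Our contribution is to observe that one such selection yields both halves of the theorem.

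\emph{\textbf{Notation.}}
We write $\#A$ for the cardinality of $A$. A \emph{word} is a finite sequence, $\lambda$ is the empty word, $|w|$ is the length of $w$, and $w|_{[0;t)}$ is its prefix of length $t$. For a finite nonempty set $L$ of words, $\overline L$ is the set of all prefixes of its members, including $\lambda$ and the members themselves. We view $\overline L$ as a tree with root $\lambda$, in which the edge from $w$ to $ws$ has label $s$. Put $N_L(w):=\{s\mid ws\in\overline L\}$ and
\begin{equation}\label{eq:rho}
\rho(L):=\max_{w\in L\setminus\{\lambda\}}\frac1{|w|}\sum_{t=0}^{|w|-1}\log_2\#N_L(w|_{[0;t)}),
\end{equation}
with $\rho(\{\lambda\}):=0$. If $M\subseteq L$, then $N_M(w)\subseteq N_L(w)$ for all $w$. Hence
\begin{equation}\label{eq:mono}
M\subseteq L\quad\Longrightarrow\quad\rho(M)\le\rho(L).
\end{equation}

\section{Reachability Entropy}

A \emph{system} $\Sigma=(X,U,F)$ consists of nonempty sets $X$ of states and $U$ of inputs, and a set-valued map $F:X\times U\rightrightarrows X$. We write $F(A,u):=\bigcup_{x\in A}F(x,u)$. Fix $T\subseteq Q\subseteq X$ with $Q\ne\emptyset$, and assume that
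\begin{equation}\label{eq:strict}
F(x,u)\ne\emptyset\quad\text{for all }x\in Q\setminus T,\ u\in U.
\end{equation}

Let $\A$ be a finite cover of $Q\setminus T$ by subsets of $Q\setminus T$, and let $G$ assign an input to every nonempty word over $\A$. For a word $w$ over $\A$ and $A\in\A$, put
\begin{equation}\label{eq:YG}
Y_G(\lambda):=Q,\qquad Y_G(wA):=F(A,G(wA)).
\end{equation}

\begin{definition}[$(Q,T)$-reach-spanning set]\label{def:span}
Let $L$ be a finite nonempty set of words over $\A$. The set $\cR=\{wT\mid w\in L\}$ is \emph{$(Q,T)$-reach-spanning in $(\A,G)$}, or simply \emph{spanning}, if for every $w\in\overline L$ and $x\in Y_G(w)$,
\begin{itemize}
\item either $x\in T$ and $w\in L$,
\item or $x\in A$ for some $A\in N_L(w)$.
\end{itemize}
Its cost is $\cN(\cR):=\rho(L)$.
\end{definition}

This is~\cite[Def.~2]{tz} written state by state. The successor set $P_\cR(w)$ used there consists of $N_L(w)$, together with $T$ when $w\in L$. So our requirement is condition~1 there for $w=\lambda$ and condition~3 for $w\ne\lambda$, while condition~2 prescribes the form $wT$. Likewise, $\rho(L)$ is the cost in~\cite[(2), (3)]{tz}, where $N_L(\lambda)$ and $N_L(w)$ are called $\cR_0$ and $\hat P_\cR(w)$.

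We speak of the \emph{trivial case} if some constant input brings every trajectory starting in $Q$ to $T$ before it leaves $Q$, not necessarily within a common time. In that case, following~\cite{tz}, the set $\{T\}$ also counts as spanning, with cost $0$. The \emph{reachability entropy} is
\[
h(Q,T):=\inf\{\cN(\cR)\mid \cR\text{ is spanning in some }(\A,G)\},
\]
where $\inf\emptyset:=\infty$.

\section{Admissible Coder-Controller}

A \emph{coder-controller} $H=(\bar S,\gamma,\delta)$ has a finite alphabet $\bar S=S\cup\{s^\emptyset\}$, where $s^\emptyset\notin S$ stands for silence. The coder $\gamma$ maps nonempty words over $Q$ to $\bar S$, and returns $s^\emptyset$ exactly on those that contain a state of $T$. The controller $\delta$ maps nonempty words over $S$ to $U$.

A \emph{run} starts at any $x_0\in Q$. As long as $x_t\in Q\setminus T$, it proceeds by
\[
s_t=\gamma(x_0\ldots x_t),\qquad x_{t+1}\in F(x_t,\delta(s_0\ldots s_t)),
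\]
and it ends at the first state outside $Q\setminus T$. We say that $x_t$ \emph{occurs after} the word $s_0\ldots s_{t-1}$.

We call $H$ \emph{admissible} if all runs end in $T$ within a common number of steps. The words sent by its complete runs then form a finite nonempty set $\cZ$. By~\eqref{eq:strict}, every partial run can be completed, so $N_\cZ(w)$ is the set of symbols that can follow $w$ in the closed loop. The \emph{transmission data rate}~\cite[(4)]{tz} is therefore
\[
R(H):=\rho(\cZ).
\]
Let $\cH(Q,T)$ be the set of admissible coder-controllers. In the trivial case it also contains, as in~\cite{tz}, the coder-controller that sends nothing and applies the constant input, with rate $0$.

\begin{remark}\label{rem:conv}
The definitions in~\cite{tz} leave four points implicit. We have settled each in the way the proofs there do.
\begin{enumerate}
\item[(C1)] A next state exists, as in~\eqref{eq:strict}. This is a standing assumption in~\cite{trz}.
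\item[(C2)] Apart from the trivial coder-controller, ``finite time'' means a common bound. It is called $\tau_m$ in the proof of~\cite[Lemma~1]{tz}.
\item[(C3)] Apart from the trivial coder-controller, silence only marks arrival in $T$.
\item[(C4)] The maximum in $R(H)$ is over complete transmissions.
\end{enumerate}
The last two are used in the proof of~\cite[Thm.~1]{tz}, where $s^\emptyset$ is identified with $T$ and the symbol sequences with members of $\cR$.
\end{remark}

The next lemma contains our one construction. In it, $Y(w)$ should be thought of as a set of states that can be handled once $w$ has been sent.

\begin{lemma}\label{lem:select}
Assume~\eqref{eq:strict}. Let $L$ be a finite nonempty set of words, let $\delta:\overline L\setminus\{\lambda\}\to U$, and let $Y(w)\subseteq X$, $w\in\overline L$, be sets with $Y(\lambda)=Q$. Suppose that for every $w\in\overline L$ and $x\in Y(w)$, either
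\begin{enumerate}
\item[(a)] $x\in T$ and $w\in L$, or
\item[(b)] $x\in Q\setminus T$ and $F(x,\delta(ws))\subseteq Y(ws)$ for some $s\in N_L(w)$.
\end{enumerate}
Then there are an admissible $H$ and a spanning set $\cR$ with $R(H)=\cN(\cR)\le\rho(L)$.
\end{lemma}

\begin{proof}
Whenever (b) holds, select one such letter $s$ and call it $\sigma(w,x)$. Grow a tree from the root $\lambda$, with $K(\lambda):=Q$, by
\begin{equation}\label{eq:rec}
\begin{aligned}
A(ws)&:=\{x\in K(w)\setminus T\mid\sigma(w,x)=s\},\\
K(ws)&:=F(A(ws),\delta(ws)),
\end{aligned}
\end{equation}
keeping the child $ws$ only if the fiber $A(ws)$ is nonempty. By (b), \eqref{eq:strict} and induction, every node $w$ lies in $\overline L$ and satisfies $\emptyset\ne K(w)\subseteq Y(w)\subseteq Q$. So~\eqref{eq:rec} is well defined and the tree is finite. Let $M$ be the set of nodes $w$ for which $K(w)$ meets $T$. Every leaf $w$ is in $M$, because $K(w)\subseteq T$ there, so the tree is $\overline M$. By (a) we have $M\subseteq L$, and~\eqref{eq:mono} gives $\rho(M)\le\rho(L)$.

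\emph{The selection is a coder.} Let $H$ have controller $\delta$, and let its coder send $\sigma(w,x)$ when it has sent $w$ and observes $x\notin T$. By~\eqref{eq:rec}, the states that occur after $w$ are exactly those of $K(w)$. Every run thus stays in $Q$ and descends the finite tree until it reaches $T$. Hence $H$ is admissible, $\cZ=M$, and $R(H)=\rho(M)$.

\emph{Its fibers form a spanning set.} The fibers form a finite cover $\A$ of $Q\setminus T$, since those at the root already cover it. Relabel the edge from $w$ to $ws$ by $A(ws)$. The fibers at one node are nonempty and disjoint, hence distinct, so distinct nodes remain distinct words. Thus $\rho(M)$ is unchanged, and $\delta$ becomes a well-defined input map $G$. By~\eqref{eq:rec}, the sets~\eqref{eq:YG} are the sets $K(w)$. A state of $K(w)$ either lies in $T$, and then $w\in M$, or lies in a fiber at $w$. This is Definition~\ref{def:span}, so appending $T$ to the relabeled words of $M$ gives a spanning set of cost $\rho(M)$.

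The values of $\gamma$, $\delta$ and $G$ that were not used may be filled in arbitrarily, subject to the rule for $s^\emptyset$.
\end{proof}

\begin{theorem}[data-rate theorem {\cite[Thm.~1]{tz}}]\label{thm:main}
Let $\Sigma$ be a system and let $T\subseteq Q\subseteq X$ with $Q\neq\emptyset$. Under the conventions (C1)--(C4),
\[
h(Q,T)=\inf_{H\in\cH(Q,T)}R(H)
\]
holds in $[0,\infty]$.
\end{theorem}

\begin{proof}
In the trivial case both sides are $0$, so we exclude it.

A spanning set $\{wT\mid w\in L\}$ satisfies the hypothesis of Lemma~\ref{lem:select} with $\delta=G$ and $Y=Y_G$. In (b), take for $s$ a member of $N_L(w)$ that contains $x$.

An admissible coder-controller satisfies it with $L=\cZ$ and with $Y(w)$ the set of states that occur after $w$. Indeed, take a run in which $x$ occurs after $w$. If the run ends there, (a) holds. Otherwise it sends some $s$ and can be continued through any state of $F(x,\delta(ws))$, which is (b).

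Hence each of the two infima is at most every $\cN(\cR)$ and every $R(H)$, and so they are equal.
\end{proof}

\begin{remark}
The proof also shows that one infimum is attained if and only if the other is. Outside the trivial case, it suffices to use coders that depend only on the current state and the past symbols, and spanning sets in which $N_L(w)$ partitions $Y_G(w)\setminus T$. If the task cannot be achieved, both sides are infinite, in agreement with the convention of~\cite{tz}.
\end{remark}

\section{Examples}

The proof is complete, and the two examples below only comment on it. The first shows why symbols must be selected before they are replaced by sets. The second shows that (C1)--(C4) are needed. In both, $T=\{z\}$, the notation $x\xrightarrow{u}y$ means $F(x,u)=\{y\}$, and $Q$ consists of the named states. Every transition that is not listed leads out of $Q$.

\begin{example}\label{eg:collision}
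Consider
\[
p\xrightarrow{a}m,\quad q\xrightarrow{a}m,\quad m\xrightarrow{b}z,\quad m\xrightarrow{c}z.
\]
At time $0$, let the coder send $0$ on $\{p,q\}$ and $1$ at $m$. At time $1$, if $T$ has not been reached, let it send $0$ if $x_0=p$ and $1$ otherwise. Put $\delta(0)=a$, $\delta(1)=\delta(00)=b$ and $\delta(01)=c$. Then $\cZ=\{\lambda,1,00,01\}$ and $R(H)=1$. This rate is optimal, since two initial symbols are necessary and the run from $m$ must end after one step.

The construction in~\cite[(6)]{tz} assigns to both $00$ and $01$ the same sequence of sets, namely $\{p,q\}$ followed by $Q\setminus T$. It then requires $G$ to take both values $b$ and $c$ on this sequence. Keeping only the states that actually occur changes the second set to $\{m\}$ and leaves the conflict in place. In Lemma~\ref{lem:select}, selecting $\sigma(0,m)=0$ discards the word $01$ and gives
\[
\cR=\bigl\{T,\ \{m\}T,\ \{p,q\}\{m\}T\bigr\},\qquad\cN(\cR)=1.
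\]
\end{example}

\begin{example}\label{eg:conv}
Let $\Sigma_0$ have the transitions $p\xrightarrow{a}z$ and $q\xrightarrow{b}z$, as in~\cite[Example~1]{tz}. Every admissible coder-controller for $\Sigma_0$ has rate $1$, so its entropy is $1$. We drop the conventions one at a time.

\emph{Without (C1).} Add to $\Sigma_0$ an input $c$ with $F(p,c)=F(q,c)=\emptyset$. With this input, $\{T,\{p,q\}T\}$ is spanning and has cost $0$. Actually bringing $p$ and $q$ to $T$ still takes rate $1$.

\emph{Without (C2).} Let $p_n\xrightarrow{a}p_{n-1}$ and $q_n\xrightarrow{b}q_{n-1}$ for $n\ge1$, where $p_0=q_0=z$. Sending the required input brings each state to $T$ in finite time, at rate $1$. But no constant input works, and any other spanning set would bound the reaching time. Thus $h(Q,T)=\infty$.

\emph{Without (C3).} In $\Sigma_0$, let the coder send its only symbol at $p$ and be silent at $q$, and let the controller answer silence with $b$. The rate is $0$, while $h(Q,T)=1$.

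\emph{Without (C4).} Let $p\xrightarrow{a}m$, $q\xrightarrow{b}m$, $m\xrightarrow{a}m$ and $m\xrightarrow{b}z$. One initial bit brings all of $Q\setminus T$ to $m$. The controller can wait there and enter $T$ at any time $n\ge2$, while the coder repeats a single symbol. This has rate $1/n$, so $h(Q,T)=0$. If unfinished transmissions entered the maximum, the first symbol alone would force $R(H)\ge1$.
\end{example}

\section{Conclusion}

We proved the data-rate theorem of Tomar and Zamani, under the conventions (C1)--(C4) that it requires, from one selection of symbols. Read as a function the selection is a coder, and read through its fibers it is a reach-spanning set. Both readings have the same tree and therefore the same cost, which gives the two inequalities together.

\end{document}
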